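\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short convergence proof for parallel projection methods for variational inequalities and common fixed point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of Hieu's strong convergence theorem for a parallel projection method. The method finds a common solution of finitely many monotone variational inequalities and fixed point problems for asymptotically $\kappa$-strict pseudocontractive mappings. Each type of operator contributes one inequality with a free test point. That inequality both keeps the solutions inside the cutting half-spaces and identifies the limit. Only textbook facts about Hilbert space are used, and the closedness and convexity of the solution set follow from the proof instead of being needed for it.
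\end{abstract}

\section{Introduction}\label{intro}
Optimality conditions, saddle point problems and many equilibrium models can be written as variational inequality problems (VIPs), and metric projections are the basic tool for solving them.

For a monotone Lipschitz operator, the classical scheme is the extragradient method of Korpelevich \cite{K}, from 1976. In 2011, Censor, Gibali and Reich \cite{CGR1} showed that its second projection may be taken onto a half-space. To obtain strong convergence, such steps are combined with the hybrid method, which goes back to Haugazeau \cite{Ha}; see \cite{BC1,CGR2,NT,SS}. Kim and Xu \cite{KX} applied the hybrid method to asymptotically strict pseudocontractions.

The problem of common solutions to variational inequalities (CSVIP) was studied in \cite{CGRS}. In 2015, Hieu \cite{H1} proposed a parallel hybrid method for CSVIP with fixed point constraints and proved that it converges strongly. His proof quotes Rockafellar's maximality theorem \cite{R}, the closedness and convexity of the solution sets of VIPs, and three properties of asymptotically strict pseudocontractions: uniform Lipschitz continuity, demiclosedness, and closedness and convexity of the fixed point set \cite{KX,SXY}. Some shortcuts are known. Minty's argument \cite{M} can replace maximality (cf.\ \cite{KS}), and the hybrid step can be treated abstractly \cite{BC1,Ch,HS,MX}. In the abstract treatments, one must still verify that the target set is closed and convex and contains the weak cluster points. With nested sets, as in \cite{BCW,H2}, the iterates form a Cauchy sequence for elementary reasons, but the sets in \cite{H1} are not nested.

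This paper proves the theorem of \cite{H1}, with the same algorithm and hypotheses, without quoting any of these results. There are two simplifications. First, the estimates that make the algorithm well defined are stated at an arbitrary test point, where they are no harder to prove. They then pass directly to the weak limit, so no second set of estimates is needed. Second, we do not start from the projection of the initial point onto the solution set. We show that the iterates converge to a solution, and then read off that it is the nearest one. The individual devices are classical and are credited where they occur; our contribution is the shorter route.

Section \ref{pre} fixes the notation and contains one elementary lemma. Section \ref{main} proves the theorem and its companion for strict pseudocontractions, and ends with a comparison with the earlier arguments. For numerical experiments we refer to \cite{H1}.

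\section{Preliminaries}\label{pre}
Let $H$ be a real Hilbert space. We use the following textbook facts \cite{BC2}. Bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed. If $C$ is nonempty, closed and convex, each $x\in H$ has a unique nearest point $P_Cx$ in $C$, and
\begin{equation}\label{proj}
\ip{x-P_Cx}{v-P_Cx}\le 0,\qquad \forall v\in C.
\end{equation}
We also use the identity
\begin{equation}\label{cos}
2\ip{a-c}{b-c}=\|a-c\|^2+\|b-c\|^2-\|a-b\|^2.
\end{equation}
We write $a_n\approx b_n$ if $\|a_n-b_n\|\to0$. For bounded sequences, this implies $\|a_n-v\|^2-\|b_n-v\|^2\to0$ for every $v\in H$.

\begin{definition}
An operator $A:H\to H$ is \emph{monotone} if $\ip{Ax-Ay}{x-y}\ge0$ for all $x,y\in H$. The solution set of the VIP for $A$ on $C$ is
\[
VI(A,C)=\{u\in C:\ \ip{Au}{v-u}\ge0\ \text{ for all } v\in C\}.
\]
\end{definition}

\begin{definition}
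Let $\kappa\in[0,1)$. For $U:H\to H$ and $k\ge1$, consider the condition
\begin{equation}\label{spc}
\|Ux-Uy\|^2\le k\|x-y\|^2+\kappa\|(I-U)x-(I-U)y\|^2,\qquad\forall x,y\in H.
\end{equation}
A mapping $S:H\to H$, with fixed point set $F(S)$, is called
\begin{itemize}
\item[(i)] \emph{$\kappa$-strict pseudocontractive} if \eqref{spc} holds with $U=S$ and $k=1$;
\item[(ii)] \emph{asymptotically $\kappa$-strict pseudocontractive} if there are numbers $k_m\ge1$ with $k_m\to1$ such that \eqref{spc} holds with $U=S^m$ and $k=k_m$ for all $m\ge0$. Here $S^0=I$, so the case $m=0$ is automatic.
\end{itemize}
\end{definition}

Put $h=x-y$ and $d=(I-U)x-(I-U)y$. Since $Ux-Uy=h-d$, expanding the square shows that \eqref{spc} is the same as
\begin{equation}\label{S}
(1-\kappa)\|d\|^2\le 2\ip{d}{h}+(k-1)\|h\|^2.
\end{equation}
This is the first of our two inequalities. The case $k=1$ of the next lemma goes back to Browder and Petryshyn \cite{BP}.

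\begin{lemma}\label{lem:avg}
If $U$ satisfies \eqref{spc} and $\kappa\le\beta\le1$, then $\beta I+(1-\beta)U$ is $\sqrt k$-Lipschitz continuous.
\end{lemma}
\begin{proof}
Let $s=1-\beta\in[0,1-\kappa]$. By \eqref{S},
\[
\|h-sd\|^2=\|h\|^2+s\bigl(s\|d\|^2-2\ip{d}{h}\bigr)\le\|h\|^2+s(k-1)\|h\|^2\le k\|h\|^2.\qedhere
\]
\end{proof}
Taking $\beta=\kappa$ shows that $U$ itself has Lipschitz constant $(\sqrt k+\kappa)/(1-\kappa)$. In particular, the powers of an asymptotically $\kappa$-strict pseudocontractive mapping have a common Lipschitz constant.

\section{Main results}\label{main}
For $i=1,\ldots,N$, let $K_i\subset H$ be closed and convex, and let $A_i:H\to H$ be monotone and $L$-Lipschitz continuous. For $j=1,\ldots,M$, let $S_j:H\to H$ be asymptotically $\kappa$-strict pseudocontractive with the sequence $\{k_n\}$. Common values of $L$, $\kappa$ and $k_n$ are obtained by taking maxima. We assume that
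\[
F=\Bigl(\bigcap_{i=1}^N VI(A_i,K_i)\Bigr)\cap\Bigl(\bigcap_{j=1}^M F(S_j)\Bigr)
\]
is nonempty and that $\|u\|\le\omega$ for all $u\in F$.

\begin{algorithm}[Hieu \cite{H1}]\label{alg1}
Take $x_0\in H$ and parameters such that
\[
\text{(a) } 0\le\alpha_n<1,\ \limsup_{n\to\infty}\alpha_n<1;\qquad
\text{(b) } \kappa\le\beta_n\le b<1;\qquad
\text{(c) } 0<\lambda<1/L.
\]
For $n=0,1,\ldots$, carry out the following steps, for all $i$ and $j$.

\smallskip\noindent\textbf{Step 1.} $y_n^i=P_{K_i}(x_n-\lambda A_ix_n)$.

\smallskip\noindent\textbf{Step 2.} $z_n^i=P_{T_n^i}(x_n-\lambda A_iy_n^i)$, where $T_n^i=\{v\in H:\ip{x_n-\lambda A_ix_n-y_n^i}{v-y_n^i}\le0\}$.

\smallskip\noindent\textbf{Step 3.} $\bar z_n=z_n^{i_n}$, where $i_n$ maximizes $\|z_n^i-x_n\|$.

\smallskip\noindent\textbf{Step 4.} $u_n^j=\alpha_nx_n+(1-\alpha_n)w_n^j$, where $w_n^j=\beta_n\bar z_n+(1-\beta_n)S_j^n\bar z_n$.

\smallskip\noindent\textbf{Step 5.} $\bar u_n=u_n^{j_n}$, where $j_n$ maximizes $\|u_n^j-x_n\|$.

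\smallskip\noindent\textbf{Step 6.} $x_{n+1}=P_{C_n\cap Q_n}x_0$, where, with $\epsilon_n=(k_n-1)(\|x_n\|+\omega)^2$,
\[
C_n=\{v\in H:\|\bar u_n-v\|^2\le\|x_n-v\|^2+\epsilon_n\},\qquad
Q_n=\{v\in H:\ip{v-x_n}{x_n-x_0}\ge0\}.
\]
\end{algorithm}

Our second inequality is the estimate of \cite{CGR1} with the test point left free, as is customary in the complexity analysis of extragradient methods \cite{N}. Write
\[
r_n^i=\|x_n-y_n^i\|^2+\|y_n^i-z_n^i\|^2.
\]

\begin{lemma}\label{lem:V}
For every $v\in K_i$,
\begin{equation}\label{V}
(1-\lambda L)\,r_n^i\le\|x_n-v\|^2-\|z_n^i-v\|^2+2\lambda\ip{A_iv}{v-y_n^i}.
\end{equation}
\end{lemma}
\begin{proof}
We drop the indices. By \eqref{proj}, $K\subset T$, and so $\ip{x-\lambda Ay-z}{v-z}\le0$. Since $z\in T$, we also have $\ip{x-\lambda Ax-y}{z-y}\le0$. Adding these gives
\[
\ip{x-z}{v-z}+\ip{x-y}{z-y}\le\lambda\ip{Ay}{v-y}+\lambda\ip{Ax-Ay}{z-y}.
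\]
By \eqref{cos}, twice the left side equals $\|z-v\|^2-\|x-v\|^2+r$. By monotonicity and Lipschitz continuity, twice the right side is at most $2\lambda\ip{Av}{v-y}+\lambda Lr$.
\end{proof}

We first test at a solution $u\in F$. The last term of \eqref{V} is then nonpositive, because $y_n^i\in K_i$. Also, $u$ is fixed by $\beta_nI+(1-\beta_n)S_j^n$. Hence Lemmas \ref{lem:V} and \ref{lem:avg} give
\begin{equation}\label{fejer}
(1-\lambda L)\,r_n^i\le\|x_n-u\|^2-\|z_n^i-u\|^2,\qquad
\|w_n^j-u\|^2\le k_n\|\bar z_n-u\|^2.
\end{equation}
The next lemma, and the first paragraph of the proof of Lemma \ref{lem:lim}, are the standard hybrid argument \cite{BC1,NT,SS}.

\begin{lemma}\label{lem:def}
Algorithm \ref{alg1} is well defined, and $F\subset C_n\cap Q_n$ for all $n$.
\end{lemma}
\begin{proof}
Suppose that $x_n$ is defined and $F\subset Q_n$; this holds for $n=0$, since $Q_0=H$. Let $u\in F$. By \eqref{fejer}, the closed ball with center $u$ and radius $\sqrt{k_n}\,\|x_n-u\|$ contains every $w_n^j$. It contains $x_n$ too, and therefore $\bar u_n$. As $(k_n-1)\|x_n-u\|^2\le\epsilon_n$, we get $u\in C_n$. The inequalities defining $C_n$ and $Q_n$ are affine in $v$, so $C_n\cap Q_n$ is a closed convex set containing $F$. Thus $x_{n+1}$ is defined, and \eqref{proj} gives $C_n\cap Q_n\subset Q_{n+1}$.
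\end{proof}

By \eqref{cos}, the condition $v\in Q_n$ can be written as
\begin{equation}\label{Q}
\|v-x_n\|^2\le\|v-x_0\|^2-\|x_n-x_0\|^2.
\end{equation}

\begin{lemma}\label{lem:lim}
The sequence $\{\|x_n-x_0\|\}$ is bounded and nondecreasing. For all $i,j$ and each fixed $m\ge1$,
\[
x_n\approx y_n^i\approx z_n^i\approx u_n^j\approx S_j^mx_n.
\]
\end{lemma}
\begin{proof}
Fix $u\in F$. Taking $v=u$ in \eqref{Q} shows that $\{\|x_n-x_0\|\}$ is bounded. Taking $v=x_{n+1}$ shows that it is nondecreasing, hence convergent, and that $x_{n+1}\approx x_n$. Since $x_{n+1}\in C_n$ and $\epsilon_n\to0$, we obtain $\bar u_n\approx x_{n+1}\approx x_n$.

By Step 5, $u_n^j\approx x_n$ for all $j$. Since $u_n^j-x_n=(1-\alpha_n)(w_n^j-x_n)$, condition (a) gives $w_n^j\approx x_n$. So, by \eqref{fejer},
\[
(1-\lambda L)\,r_n^{i_n}\le\|x_n-u\|^2-k_n^{-1}\|w_n^1-u\|^2\to0,
\]
and hence $\bar z_n\approx x_n$. By Step 3, $z_n^i\approx x_n$ for all $i$, and the first inequality in \eqref{fejer} then gives $y_n^i\approx x_n$.

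Finally, $(1-\beta_n)(S_j^n\bar z_n-\bar z_n)=w_n^j-\bar z_n\to0$, so $S_j^n\bar z_n\approx\bar z_n$ by (b). The powers of $S_j$ have a common Lipschitz constant, so they preserve the relation $\approx$ even when the exponent varies with $n$. Thus $S_j^nx_n\approx x_n$. Since $x_{n+m}\approx x_n$ for fixed $m$,
\begin{equation}\label{chain}
S_j^mx_n\approx S_j^mS_j^nx_n\approx S_j^{n+m}x_{n+m}\approx x_{n+m}\approx x_n.
\end{equation}
This proves the lemma.
\end{proof}

We now pass to the weak limit in the same two inequalities, \eqref{V} and \eqref{S}. The step $t\downarrow0$ below is Minty's device \cite{M}. The idea of showing $S_j^mp\to p$ comes from the proofs of demiclosedness in \cite{KX,LTX}.

\begin{lemma}\label{lem:weak}
Every weak cluster point $p$ of $\{x_n\}$ belongs to $F$.
\end{lemma}
\begin{proof}
Limits in $n$ are taken along a subsequence on which $x_n\rightharpoonup p$, and we use Lemma \ref{lem:lim} throughout.

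Since $y_n^i\rightharpoonup p$, we have $p\in K_i$. Since $z_n^i\approx x_n$, inequality \eqref{V} gives in the limit $\ip{A_iv}{v-p}\ge0$ for all $v\in K_i$. Replace $v$ by $p+t(v-p)$ with $0<t\le1$, divide by $t$, and let $t\downarrow0$. This yields $\ip{A_ip}{v-p}\ge0$, so $p\in VI(A_i,K_i)$.

Apply \eqref{S} to $U=S_j^m$ at the points $p$ and $x_n$. Here $h=p-x_n\rightharpoonup0$ and $d\to p-S_j^mp$ strongly, so $\ip{d}{h}\to0$ and
\begin{equation}\label{power}
(1-\kappa)\|p-S_j^mp\|^2\le(k_m-1)\sup_n\|p-x_n\|^2.
\end{equation}
Therefore $S_j^mp\to p$ as $m\to\infty$. By continuity, $S_jp=\lim_{m}S_j^{m+1}p=p$.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{H1}}]\label{thm1}
Let $K_1,\ldots,K_N$ be closed convex subsets of a real Hilbert space $H$. Let $A_1,\ldots,A_N:H\to H$ be monotone and $L$-Lipschitz continuous, and let $S_1,\ldots,S_M:H\to H$ be asymptotically $\kappa$-strict pseudocontractive. If $F$ is nonempty and bounded, then $x_0$ has a unique nearest point $P_Fx_0$ in $F$, and the sequences $\{x_n\}$, $\{y_n^i\}$, $\{z_n^i\}$, $\{u_n^j\}$ of Algorithm \ref{alg1} converge strongly to it.
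\end{theorem}
\begin{proof}
The bounded sequence $\{x_n\}$ has a weak cluster point $p$, and $p\in F\subset Q_n$ for all $n$ by Lemmas \ref{lem:weak} and \ref{lem:def}. By \eqref{Q} and \eqref{cos},
\[
\|p-x_n\|^2\le\|p-x_0\|^2-\|x_n-x_0\|^2\le2\ip{p-x_n}{p-x_0}.
\]
The right side tends to $0$ along a subsequence. The middle term is nonincreasing, so it tends to $0$ along the whole sequence. Hence $x_n\to p$, and by Lemma \ref{lem:lim} the other sequences have the same limit. Letting $n\to\infty$ in \eqref{Q} gives
\begin{equation}\label{near}
\|u-p\|^2+\|p-x_0\|^2\le\|u-x_0\|^2,\qquad\forall u\in F.
\end{equation}
So $p$ is the unique point of $F$ nearest to $x_0$.
\end{proof}

The same proof covers the second method of \cite{H1}, for which $F$ may be unbounded.

\begin{algorithm}[Hieu \cite{H1}]\label{alg2}
Proceed as in Algorithm \ref{alg1}, with $S_j$ in place of $S_j^n$ in Step 4 and with $\epsilon_n=0$ in Step 6.
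\end{algorithm}

\begin{theorem}[{\cite[Theorem 2]{H1}}]\label{thm2}
Let $K_i$ and $A_i$ be as in Theorem \ref{thm1}, let $S_1,\ldots,S_M:H\to H$ be $\kappa$-strict pseudocontractive, and let $F$ be nonempty. Then the sequences $\{x_n\}$, $\{y_n^i\}$, $\{z_n^i\}$, $\{u_n^j\}$ of Algorithm \ref{alg2} converge strongly to $P_Fx_0$.
\end{theorem}
\begin{proof}
Repeat the argument with $k_n=1$, using \eqref{S} and Lemma \ref{lem:avg} only for $U=S_j$. The bound $\omega$ is not needed in Lemma \ref{lem:def}. The proof of Lemma \ref{lem:lim} gives $S_jx_n\approx x_n$ directly, without \eqref{chain}. Inequality \eqref{power} with $m=1$ then gives $S_jp=p$. The rest is unchanged.
\end{proof}

In \cite{H1}, the proof of Theorem \ref{thm2} begins by regarding a strict pseudocontraction as an asymptotically strict one. This is not always possible: $S=-2I$ is $\frac13$-strict pseudocontractive, but its powers have no common Lipschitz constant. The proof above does not use that step.

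\begin{remark}
Compared with the proof in \cite{H1}, and with its shortening by the known tools listed in Section \ref{intro}, the following steps have been removed.
\begin{itemize}
\item There is no separate estimate showing that weak cluster points solve the VIPs, whether by normal cones or by a return to the projection in Step 1. The inequality needed is the limit of \eqref{V}, which is already required for $F\subset C_n$.
\item The usual route passes from $S_j^nx_n\approx x_n$ to $S_jx_n\approx x_n$ and then invokes demiclosedness, whose proof goes back to the powers $S_j^m$. Here \eqref{chain} reaches every power at once, and \eqref{power} is the limit of the defining inequality \eqref{S}.
\item The closedness and convexity of $VI(A_i,K_i)$ and $F(S_j)$ are neither proved nor used. For $F$ they follow from the theorem. Indeed, \eqref{near} says that $F\subset\{v:\ip{v-p}{p-x_0}\ge0\}$, and this closed half-space excludes $x_0$ whenever $x_0\notin F$. As $x_0$ is arbitrary, $F$ is an intersection of closed half-spaces.
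\item The last step uses a single weak cluster point. It needs neither the weak lower semicontinuity of the norm nor the Kadec--Klee property.
\end{itemize}
\end{remark}

\end{document}
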